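\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\Ec{\mathcal{E}}
\newcommand\Pc{\mathcal{P}}
\newcommand\1{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Group recovery in panel quantile regression]{A Short Proof of Group Recovery in Panel Data Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives an elementary proof of the theorem of Gu and Volgushev that quantile regression with a convex clustering penalty recovers grouped fixed effects. We compare the estimator first with the true parameter and then with its own group averages. The only probabilistic tool is Hoeffding's inequality. The argument yields the theorem under weaker conditions on the penalty weights. It also gives consistency of the associated information criterion, after a correction to the range of the tuning parameter which we show to be necessary.
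\end{abstract}
\maketitle

\section{Introduction}

Panel data models in Econometrics often describe unobserved heterogeneity by a small number of latent types, see Bonhomme and Manresa (2015) and Su, Shi, and Phillips (2016). The idea is particularly useful in quantile regression, where individual effects cannot be differenced out and must otherwise be estimated one by one (Koenker (2004), Kato, Galvao, and Montes-Rojas (2012)). Gu and Volgushev (2019), henceforth GV, proposed to find the types by adding the convex clustering penalty of Hocking, Joulin, Bach, and Vert (2011) to the check loss. Their main theorem says that the resulting grouping is exactly right with probability tending to one.\footnote{This is their Theorem 3.1. All references to GV are to arXiv:1801.05041, version of August 2018.}

The proof in GV rests on three lemmas, two of which require entropy calculations and a tail bound for suprema of empirical processes. It first shows that most of the estimated effects are close to their targets. A truncation argument extends this to all of them. Finally, a perturbation of the smallest and of the largest value within a group shows that each group carries only one value.

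Several later papers treat related problems. Sun, Toh, and Yuan (2021) give recovery conditions for weighted convex clustering with squared loss. Shahriari-Mehr, Aliakbari, Graell i Amat, and Panahi (2025) allow general convex losses, but have equal weights and no common slope, and use strong convexity to keep the groups apart. For panel data, Mehrabani (2023) studies pairwise penalties with least squares and GMM, Zhang, Wang, Lian, and Li (2021) obtain a correctly grouped local minimizer of a quantile objective with a concave penalty, and Yu, Gu, and Volgushev (2022) use spectral clustering. These results do not contain the theorem of GV, and we know of no proof of it other than the original one.

Our contribution is a proof that needs neither empirical process theory nor a preliminary uniform rate for the estimated effects. It is based on two observations. First, the check loss of each individual lies above a cone, globally in the parameter. This follows from a pointwise inequality once one sample vector and one sample matrix are close to their means, and it bounds the \emph{average} error of the estimator. Second, a bound on the average error is enough. It shows that the group averages of the estimated effects are accurate, and by convexity the slope of the loss needs to be controlled only at those averages. Replacing the estimated effects by their group averages therefore lowers the objective unless the two already coincide.

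Some of the ingredients are familiar. Comparison with group averages is used by Ke, Fan, and Wu (2015) and Ma and Huang (2017), in a neighbourhood of the truth, for least squares with concave penalties. Subgradients at a groupwise constant point also govern the fusion condition of Shahriari-Mehr et al.\ (2025). Comparison with the true parameter is the usual basic inequality for penalized estimators and is the starting point of GV as well. Our sample matrix is a relative of the kernel estimator of the Hessian in Powell (1991), and trapping an indicator between two fixed thresholds is a device used by Bahadur (1966).

Section~\ref{sec:meth} recalls the estimators, Section~\ref{sec:th} states the results, and Section~\ref{sec:concl} concludes. The complete proof of the main theorem is in Section~\ref{sec:main}. The rest of Section~\ref{sec:proofs} concerns the information criterion.

\section{Methodology}\label{sec:meth}

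The model and the estimators in this section are those of GV. The observations $(X_{it},Y_{it})$, $i=1,\dots,n$, $t=1,\dots,T$, are independent, and their distribution may depend on $i$ but not on $t$. Put $Z_{it}:=(1,X_{it}^\top)^\top\in\R^d$ and let $q_{i,\eta}(z)$ be the conditional $\eta$-quantile of $Y_{it}$ given $Z_{it}=z$. At one fixed level $\tau\in(0,1)$ it is assumed that
\[
q_{i,\tau}(Z_{it})=\alpha_{0i}+X_{it}^\top\beta_0 .
\]
With $\rho_\tau(u):=|u|/2+(\tau-1/2)u$ denoting the check function, let $(\hat\alpha,\hat\beta)$ be any minimizer over $\R^n\times\R^{d-1}$ of
\begin{equation}\label{eq:opt}
\Theta(\alpha,\beta):=\sum_{i,t}\rho_\tau(Y_{it}-X_{it}^\top\beta-\alpha_i)+\sum_{i\ne j}\lambda_{ij}|\alpha_i-\alpha_j| .
\end{equation}
The weights $\lambda_{ij}\ge0$ may depend on the data in any way.\footnote{An infinite weight is read as the constraint $\alpha_i=\alpha_j$, with $\infty\cdot0=0$. Minimizers exist because the problem is a feasible linear program whose objective is nonnegative.} Let $\hat K$ be the number of distinct values among $\hat\alpha_1,\dots,\hat\alpha_n$, and let $\hat I_k$ consist of the individuals who receive the $k$-th smallest value.

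For practical use GV recommend the adaptive weights
\begin{equation}\label{eq:adapt}
\check\lambda_{ij}:=\lambda|\check\alpha_i-\check\alpha_j|^{-2},
\end{equation}
where $(\check\alpha,\check\beta)$ minimizes \eqref{eq:opt} without the penalty. Each $\lambda$ in a finite grid then produces a candidate partition $\Pc$ of $\{1,\dots,n\}$. One selects the candidate with the smallest value of
\[
IC(\Pc):=\min_{\alpha,\beta}\sum_{i,t}\rho_\tau(Y_{it}-X_{it}^\top\beta-\alpha_i)+\hat C\,|\Pc|\,p_{n,T}.
\]
Here $\alpha$ is required to be constant on the cells of $\Pc$, $|\Pc|$ is the number of cells, and $\hat C$, $p_{n,T}$ are tuning parameters. We write $\hat\Pc^{IC}$ for the selected partition. The vector $\hat\theta^{IC}$ lists its refitted intercepts in increasing order, followed by the refitted slope.

\section{Theoretical analysis}\label{sec:th}

We work under the assumptions of GV. The first one describes the groups.
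\begin{itemize}
\item[(C)] For a fixed $K$, the individuals are partitioned into sets $I_1,\dots,I_K$ with $|I_k|/n\to\mu_k\in(0,1)$, and $\alpha_{0i}=\alpha_{(0k)}$ for $i\in I_k$. The values $\alpha_{(01)}<\dots<\alpha_{(0K)}$ are at least $\eps_0>0$ apart.
\end{itemize}
In the remaining assumptions $z$ ranges over the support of $Z_{it}$, and the constants do not depend on $i$, $n$ or $T$.
\begin{itemize}
\item[(A1)] $\|Z_{it}\|\le M$ almost surely, and the eigenvalues of $\E[Z_{it}Z_{it}^\top]$ are at least $c_\lambda>0$.
\item[(A2)] Given $Z_{it}=z$, the response has a differentiable density $f_i(\cdot|z)$ with $f_i\le f_{\max}$ and $|f_i'|\le\overline{f'}$.
\item[(A3)] $f_i(q_{i,\eta}(z)|z)\ge f_{\min}>0$ for all $\eta$ in an open neighbourhood $\mathcal T\subset(0,1)$ of $\tau$.
\end{itemize}

\subsection{Analysis of the penalized estimator}

Let $\Lambda_D$ be the largest weight $\lambda_{ij}$ with $i$ and $j$ in different groups, and let $\Lambda_S$ be the smallest weight with $i\neq j$ in the same group.

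\begin{theorem}\label{th:cluster}
Suppose that (A1)--(A3) and (C) hold, that $\min(n,T)\to\infty$ with $\log n=o(T)$, and that
\begin{equation}\label{eq:cond}
\frac{\Lambda_D}{\Lambda_S}=o_P(1),\qquad n\Lambda_D=o_P(T),\qquad \frac{(T\log n)^{1/2}}{n\Lambda_S}=o_P(1).
\end{equation}
Then, with probability tending to one, every minimizer of \eqref{eq:opt} has $\hat K=K$ and $\hat I_k=I_k$ for $k=1,\dots,K$.
\end{theorem}

GV require $n\Lambda_D=o_P(T^{1/2})$ in the second condition and have $(T\log n)^{3/4}$ in the numerator of the third. Their theorem is therefore a special case of Theorem~\ref{th:cluster}.

\subsection{Analysis of the information criterion}

The lemma behind Theorem~\ref{th:cluster} also handles the data-driven procedure. Writing $a\ll b$ for $a=o(b)$, we impose the following condition.
\begin{itemize}
\item[(G$'$)] The grid contains a value $\lambda=\lambda_{n,T}$ with $T^{-1/2}(\log n)^{3/2}\ll n\lambda\ll T$.
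\end{itemize}
Let $\Pc_0:=\{I_1,\dots,I_K\}$ and $\theta_0:=(\alpha_{(01)},\dots,\alpha_{(0K)},\beta_0^\top)^\top$. For $i\in I_k$ put $\tilde Z_{it}:=(e_k^\top,X_{it}^\top)^\top$, where $e_1,\dots,e_K$ is the standard basis of $\R^K$. The oracle estimator $\hat\theta^{OR}$ is the pooled $\tau$-quantile regression of $Y_{it}$ on $\tilde Z_{it}$. As in GV, we assume that the limits
\[
\Sigma_1:=\lim\frac{\tau(1-\tau)}n\sum_i\E[\tilde Z_{i1}\tilde Z_{i1}^\top],\qquad
\Sigma_2:=\lim\frac1n\sum_i\E\big[f_i(q_{i,\tau}(Z_{i1})|Z_{i1})\tilde Z_{i1}\tilde Z_{i1}^\top\big]
\]
exist.

\begin{theorem}\label{th:ic}
Suppose that (A1)--(A3), (C) and (G$\,'$) hold and that $\min(n,T)\to\infty$ with $\log n=o(T)$. Let $n\ll p_{n,T}\ll nT$, $\hat C=O_P(1)$, and $P(\hat C>\eps)\to1$ for some $\eps>0$. Then $P(\hat\Pc^{IC}=\Pc_0)\to1$. Moreover, both $\sqrt{nT}(\hat\theta^{IC}-\theta_0)$ and $\sqrt{nT}(\hat\theta^{OR}-\theta_0)$ converge in distribution to $\mathcal N(0,\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1})$.\footnote{On the event $|\hat\Pc^{IC}|\ne K$, the difference $\hat\theta^{IC}-\theta_0$ may be defined arbitrarily.}
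\end{theorem}

This is Theorem 3.2 of GV with weaker growth restrictions on $n$ and $T$ and with a different condition on the grid. Their condition (G) is meant to supply a value of $\lambda$ to which their main theorem applies. The range they derive for that purpose is $T^{-1/4}(\log n)^{7/4}\ll n\lambda\ll T^{1/2}$, and (G$'$) covers all of it. However, (G) is printed as $T^{-1/2}\log n\ll n\lambda\ll T^{1/2}$, and (G$'$) does not cover the lower end of this range. The next remark shows that the conclusion can fail there.

\begin{remark}\label{rem:sharp}
Let $0<\omega_n\ll(\log n)^{3/2}$, and let the grid consist of the single value given by $n\lambda=T^{-1/2}\omega_n$. There is a model satisfying (A1)--(A3) and (C) with $K=2$, and a sequence $T=T_n\ge n$, for which $P(|\hat\Pc^{IC}|\ge4)\to1$. Hence the exponent $3/2$ in (G$'$) cannot be lowered. The choice $\omega_n=(\log n)^{5/4}$ satisfies the printed condition (G).
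\end{remark}

\section{Conclusions and future extensions}\label{sec:concl}

Exact recovery of the groups follows from two properties of the individual losses: they grow at least linearly away from the truth, and their slopes are small near it. Independence over time enters the proof of Theorem~\ref{th:cluster} only through a tail bound for averages of bounded variables, so weakly dependent panels are a natural next case. Like GV, we keep the group centers separated and do not address inference that remains valid as the separation vanishes.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bahadur, R. R. (1966): ``A note on quantiles in large samples,'' \emph{Annals of Mathematical Statistics}, 37, 577--580.
\item Bonhomme, S., and E. Manresa (2015): ``Grouped patterns of heterogeneity in panel data,'' \emph{Econometrica}, 83, 1147--1184.
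\item Gu, J., and S. Volgushev (2019): ``Panel data quantile regression with grouped fixed effects,'' \emph{Journal of Econometrics}, 213, 68--91; arXiv:1801.05041.
\item Hjort, N. L., and D. Pollard (1993): ``Asymptotics for minimisers of convex processes,'' research report; arXiv:1107.3806.
\item Hocking, T. D., A. Joulin, F. Bach, and J.-P. Vert (2011): ``Clusterpath: an algorithm for clustering using convex fusion penalties,'' \emph{Proceedings of the 28th International Conference on Machine Learning}.
\item Hoeffding, W. (1963): ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.
\item Kato, K., A. F. Galvao, and G. V. Montes-Rojas (2012): ``Asymptotics for panel quantile regression models with individual effects,'' \emph{Journal of Econometrics}, 170, 76--91.
\item Ke, Z. T., J. Fan, and Y. Wu (2015): ``Homogeneity pursuit,'' \emph{Journal of the American Statistical Association}, 110, 175--194.
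\item Knight, K. (1998): ``Limiting distributions for $L_1$ regression estimators under general conditions,'' \emph{Annals of Statistics}, 26, 755--770.
\item Koenker, R. (2004): ``Quantile regression for longitudinal data,'' \emph{Journal of Multivariate Analysis}, 91, 74--89.
\item Leadbetter, M. R., G. Lindgren, and H. Rootz\'en (1983): \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.
\item Ma, S., and J. Huang (2017): ``A concave pairwise fusion approach to subgroup analysis,'' \emph{Journal of the American Statistical Association}, 112, 410--423.
\item Mehrabani, A. (2023): ``Estimation and identification of latent group structures in panel data,'' \emph{Journal of Econometrics}, 235, 1464--1482.
\item Powell, J. L. (1991): ``Estimation of monotonic regression models under quantile restrictions,'' in \emph{Nonparametric and Semiparametric Methods in Econometrics and Statistics}. Cambridge University Press.
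\item Shahriari-Mehr, F., J. Aliakbari, A. Graell i Amat, and A. Panahi (2025): ``When graph structure provably helps classification: non-asymptotic recovery guarantees,'' arXiv:2508.20231.
\item Su, L., Z. Shi, and P. C. B. Phillips (2016): ``Identifying latent structures in panel data,'' \emph{Econometrica}, 84, 2215--2264.
\item Sun, D., K.-C. Toh, and Y. Yuan (2021): ``Convex clustering: model, theoretical guarantee and efficient algorithm,'' \emph{Journal of Machine Learning Research}, 22; arXiv:1810.02677.
\item Yu, L., J. Gu, and S. Volgushev (2022): ``Spectral clustering with variance information for group structure estimation in panel data,'' arXiv:2201.01793.
\item Zhang, X., D. Wang, H. Lian, and G. Li (2021): ``Nonparametric quantile regression for homogeneity pursuit in panel data models,'' arXiv:2105.01278.
\end{list}}

\section{Proofs}\label{sec:proofs}

Throughout, $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. Put $\eps_{it}:=Y_{it}-q_{i,\tau}(Z_{it})$ and
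\[
L_i(\delta):=\frac1T\sum_t\big\{\rho_\tau(\eps_{it}-Z_{it}^\top\delta)-\rho_\tau(\eps_{it})\big\},\qquad
\Pi(\alpha):=\frac1T\sum_{i\ne j}\lambda_{ij}|\alpha_i-\alpha_j|.
\]
For a parameter $(\alpha,\beta)$ write $\delta_i:=(\alpha_i-\alpha_{0i},(\beta-\beta_0)^\top)^\top$. Minimizing $\Theta$ is then the same as minimizing $\sum_iL_i(\delta_i)+\Pi(\alpha)$. Let $\mu:=\min_k\mu_k/2$, and take $n$ so large that $|I_k|\ge\mu n$ for all $k$.

We use the inequality of Hoeffding (1963) in the following form: an average of $T$ independent variables with values in $[-b,b]$ differs from its mean by more than $x$ with probability at most $2\exp\{-Tx^2/(2b^2)\}$.

\subsection{Proof of Theorem~\ref{th:cluster}}\label{sec:main}

We need one lemma, whose proof follows that of the theorem.

\begin{lemma}\label{lem:cone}
Under (A1)--(A3) there are constants $c,C,h_0>0$, not depending on $i,n,T$, with the following property. For every $i$ and every $h\in(0,h_0]$ there is an event $\Ec_i(h)$, of probability at least $1-Ce^{-cTh^2}$, on which
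\begin{align}
L_i(\delta)&\ge ch\|\delta\|-Ch^2 &&\text{for all }\delta\in\R^d,\label{eq:cone}\\
L_i(\delta')&\ge L_i(\delta)-Ch\|\delta'-\delta\| &&\text{for all }\delta'\in\R^d\text{ and all }\|\delta\|\le ch.\label{eq:slope}
\end{align}
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{th:cluster}.}
Let $r:=\{2\log n/(cT)\}^{1/2}$, so that $r\to0$. Let $\Ec$ be the intersection of the events $\Ec_i(mr)$ over all $i$ and all integers $m\ge1$ with $mr\le h_0$. Then $P(\Ec^c)\le Cn\sum_{m\ge1}n^{-2m^2}\to0$. Define
\[
\ell_S:=\mu n\Lambda_S/T,\qquad \ell_D:=2n\Lambda_D/T,\qquad R:=\lceil 2C/(c^2\mu)\rceil,
\]
and let $h$ be the smallest positive integer multiple of $r$ with $ch\ge2\ell_D$. Since $h\le r+2\ell_D/c$, condition \eqref{eq:cond} gives $h=o_P(1)$ and $h/\ell_S=o_P(1)$. With probability tending to one, therefore, $\Ec$ occurs and
\begin{equation}\label{eq:good}
Rh\le h_0,\qquad cRh<\eps_0/2,\qquad \ell_S>\ell_D+CRh.
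\end{equation}
We work on this event. There the bounds of the lemma hold at both scales $h$ and $Rh$, and the rest of the argument is deterministic.

Let $(\hat\alpha,\hat\beta)$ be any minimizer. For $i\in I_k$, let $\bar\alpha_i$ and $\bar\delta_i$ be the averages of $\hat\alpha_j$ and $\hat\delta_j$ over $j\in I_k$. Every $a\in\R^n$ that is constant on the groups satisfies
\begin{equation}\label{eq:pen}
\Pi(\hat\alpha)-\Pi(a)\ge\ell_S\sum_i|\hat\alpha_i-\bar\alpha_i|-\ell_D\sum_i|\hat\alpha_i-a_i|.
\end{equation}
Indeed, pairs within a group give the first term, because $\sum_{j\in I_k}|\hat\alpha_i-\hat\alpha_j|\ge|I_k|\,|\hat\alpha_i-\bar\alpha_i|$ for $i\in I_k$. The other pairs give the second term, because $|\hat\alpha_i-\hat\alpha_j|-|a_i-a_j|\ge-|\hat\alpha_i-a_i|-|\hat\alpha_j-a_j|$.

\medskip\noindent\textbf{Step 1: comparison with $(\alpha_0,\beta_0)$.}
By optimality, \eqref{eq:cone}, and \eqref{eq:pen} with $a=\alpha_0$,
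\[
0\ge\sum_iL_i(\hat\delta_i)+\Pi(\hat\alpha)-\Pi(\alpha_0)\ge(ch-\ell_D)\sum_i\|\hat\delta_i\|-Cnh^2 .
\]
Hence $\sum_i\|\hat\delta_i\|\le2Cnh/c$. Every group has at least $\mu n$ members, so
\begin{equation}\label{eq:avg}
\max_i\|\bar\delta_i\|\le\frac{2Ch}{c\mu}\le cRh .
\end{equation}

\noindent\textbf{Step 2: comparison with $(\bar\alpha,\hat\beta)$.}
By \eqref{eq:avg} we may apply \eqref{eq:slope} at scale $Rh$ with $\delta=\bar\delta_i$ and $\delta'=\hat\delta_i$. Note that $\|\hat\delta_i-\bar\delta_i\|=|\hat\alpha_i-\bar\alpha_i|$. Optimality and \eqref{eq:pen} with $a=\bar\alpha$ now give
\[
0\ge\sum_i\{L_i(\hat\delta_i)-L_i(\bar\delta_i)\}+\Pi(\hat\alpha)-\Pi(\bar\alpha)
\ge(\ell_S-\ell_D-CRh)\sum_i|\hat\alpha_i-\bar\alpha_i| .
\]
The factor in front of the last sum is positive by \eqref{eq:good}, so $\hat\alpha=\bar\alpha$. Thus $\hat\alpha$ takes a single value on each $I_k$. By \eqref{eq:avg} and \eqref{eq:good}, this value is at distance less than $\eps_0/2$ from $\alpha_{(0k)}$. The $K$ values are therefore strictly increasing in $k$, which proves the theorem. \hfill$\Box$

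\bigskip\noindent\textbf{Proof of Lemma~\ref{lem:cone}.}
Fix $i$ and drop it from the notation. The first coordinate of $Z_t$ equals one, so $c_\lambda\le1\le M$. Choose $h_0$ with $[\tau-h_0,\tau+h_0]\subset\mathcal T$. By the inverse function theorem, $\eta\mapsto q_\eta(z)$ has derivative $1/f(q_\eta(z)|z)$ on $\mathcal T$. Hence the thresholds $s_t^\pm:=q_{\tau\pm h}(Z_t)-q_\tau(Z_t)$ satisfy
\begin{equation}\label{eq:window}
h/f_{\max}\le\pm s_t^\pm\le h/f_{\min}.
\end{equation}
Define $a_t$ and $b_t$ by the two equations
\[
a_t\pm b_t=\1\{\eps_t\le s_t^\pm\}-\tau .
\]
Then $b_t\in\{0,1/2\}$, $\E[a_t|Z_t]=0$ and $\E[b_t|Z_t]=h$. With $\kappa:=c_\lambda/(3M)$ and $J:=\E[Z_tZ_t^\top]$, put
\[
A:=\frac1T\sum_ta_tZ_t,\qquad B:=\frac1T\sum_tb_tZ_tZ_t^\top,\qquad
\Ec(h):=\big\{\|A\|\le\kappa h,\ \|B-hJ\|\le\kappa h\big\}.
\]
This event occurs if all entries of $A$ and $B$ are within $\kappa h/d$ of their means. Each entry is an average of independent variables in $[-M^2,M^2]$, so Hoeffding's inequality gives
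\[
P(\Ec(h)^c)\le4d^2\exp\{-\kappa^2Th^2/(2d^2M^4)\}.
\]
On $\Ec(h)$ we have $T^{-1}\sum_tb_t=B_{11}\le2h$, and the eigenvalues of $B$ are at least $(c_\lambda-\kappa)h\ge2\kappa Mh$.

To prove \eqref{eq:cone}, we claim that for every $v\in\R$
\begin{equation}\label{eq:point}
\rho_\tau(\eps_t-v)-\rho_\tau(\eps_t)\ge a_tv+b_t\big(|v|-2h/f_{\min}\big).
\end{equation}
If $b_t=0$, then $a_t=\1\{\eps_t\le0\}-\tau$ is a subgradient at $v=0$ of the convex function on the left, and the claim follows. If $b_t=1/2$, then $a_t=1/2-\tau$, and $|\eps_t|\le h/f_{\min}$ by \eqref{eq:window}. In this case the left side equals $a_tv+b_t(|\eps_t-v|-|\eps_t|)$, and the claim follows from the triangle inequality. For $\delta\neq0$, take $v=Z_t^\top\delta$ in \eqref{eq:point}, use $|v|\ge v^2/(M\|\delta\|)$, and average over $t$. On $\Ec(h)$ this yields
\[
L(\delta)\ge A^\top\delta+\frac{\delta^\top B\delta}{M\|\delta\|}-\frac{2hB_{11}}{f_{\min}}\ge\kappa h\|\delta\|-\frac{4h^2}{f_{\min}} .
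\]
The resulting bound is trivially true for $\delta=0$.

To prove \eqref{eq:slope}, let $\|\delta\|\le h/(Mf_{\max})$. By \eqref{eq:window} we have $s_t^-\le Z_t^\top\delta\le s_t^+$, so $g_t:=\1\{\eps_t\le Z_t^\top\delta\}-\tau$ satisfies $|g_t-a_t|\le b_t$. The vector $T^{-1}\sum_tg_tZ_t$ is a subgradient of the convex function $L$ at $\delta$, and on $\Ec(h)$ its norm is at most $\|A\|+MB_{11}\le3Mh$.

The lemma follows with $c:=\min\{\kappa,\,1/(Mf_{\max}),\,\kappa^2/(2d^2M^4)\}$ and $C:=\max\{4d^2,\,4/f_{\min},\,3M\}$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:ic}}

Keep $r$, $R$ and $\Ec$ from above and put $C_1:=C/c+CR^2$. Take $n,T$ so large that $Rr\le h_0$ and $\max(cR,C_1)\,r<\eps_0/4$. Two facts hold on $\Ec$.
\begin{enumerate}
\item[(i)] If $\sum_iL_i(\delta_i)\le0$, then every group contains an $i$ with $\|\delta_i\|\le cRr$.
\item[(ii)] If $\|\delta\|\le cRr$ and $L_i(\delta')\le L_i(\delta)$, then $\|\delta'\|\le C_1r$.
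\end{enumerate}
For (i), sum \eqref{eq:cone} at scale $r$ to obtain $\sum_i\|\delta_i\|\le Cnr/c\le\mu n\cdot cRr$. For (ii), compare $\delta$ with the origin in \eqref{eq:slope} at scale $Rr$ to obtain $L_i(\delta)\le cCR^2r^2$, and then apply \eqref{eq:cone} at scale $r$ to $\delta'$.

Let $Q(\Pc)$ be the minimum of $T\sum_iL_i(\delta_i)$ over all $(\alpha,\beta)$ with $\alpha$ constant on the cells of $\Pc$. Then $Q(\Pc_0)\le0$ and
\[
IC(\Pc)-IC(\Pc_0)=Q(\Pc)-Q(\Pc_0)+\hat C(|\Pc|-K)p_{n,T}.
\]
We show that, with probability tending to one, $\Pc_0$ is a candidate and this difference is positive for all partitions $\Pc\ne\Pc_0$.

\medskip\noindent\textbf{Step 1: the true partition is a candidate.}
On $\Ec$, fact (i) gives $\|\check\beta-\beta_0\|\le cRr$. Since $\check\alpha_i$ is optimal given $\check\beta$, fact (ii) with $\delta=(0,(\check\beta-\beta_0)^\top)^\top$ gives $\max_i|\check\alpha_i-\alpha_{0i}|\le C_1r$. The weights \eqref{eq:adapt} thus have $\Lambda_S\ge\lambda/(2C_1r)^2$ and $\Lambda_D\le4\lambda/\eps_0^2$. For the value of $\lambda$ in (G$'$) they satisfy \eqref{eq:cond}, and Theorem~\ref{th:cluster} applies.

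\medskip\noindent\textbf{Step 2: more than $K$ cells.}
Let $V_i:=-T\inf_\delta L_i(\delta)\ge0$. By \eqref{eq:cone} with $h=(x/T)^{1/2}$, we have $P(V_i>Cx)\le Ce^{-cx}$ for $0<x\le Th_0^2$. Integration gives $\E\min(V_i,CTh_0^2)\le C^2/c$. On $\Ec$ all $V_i$ are at most $CTr^2\le CTh_0^2$, so $\sum_iV_i=O_P(n)$ by Markov's inequality. Every $\Pc$ with $|\Pc|>K$ satisfies $IC(\Pc)-IC(\Pc_0)\ge\eps p_{n,T}-\sum_iV_i$ when $\hat C>\eps$. This bound is positive with probability tending to one.

\medskip\noindent\textbf{Step 3: fewer than $K$ cells.}
If $\alpha$ takes fewer than $K$ values, some $\alpha_{(0k)}$ is at distance at least $\eps_0/2$ from all of them. Then $\sum_i\|\delta_i\|\ge\mu n\eps_0/2$. Let $h_1:=\min\{h_0,c\mu\eps_0/(4C)\}$. The event $\bigcap_i\Ec_i(h_1)$ has probability tending to one, and on it \eqref{eq:cone} gives $Q(\Pc)\ge nTch_1\mu\eps_0/4$ whenever $|\Pc|<K$. This dominates $K\hat Cp_{n,T}=o_P(nT)$.

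\medskip\noindent\textbf{Step 4: exactly $K$ cells.}
On $\Ec$, suppose that $|\Pc|=K$ and $Q(\Pc)\le Q(\Pc_0)$, and let $(\alpha,\beta)$ attain $Q(\Pc)$. By (i), each $I_k$ contains an index $i_k$ with $\|\delta_{i_k}\|\le cRr$. The numbers $\alpha_{i_1},\dots,\alpha_{i_K}$ are distinct, so they are all the values of $\alpha$, and their level sets are the cells of $\Pc$. If some $i\in I_k$ had $\alpha_i\ne\alpha_{i_k}$, then $\|\delta_i\|>\eps_0/2>C_1r$, and hence $L_i(\delta_i)>L_i(\delta_{i_k})$ by (ii). Replacing $\alpha_i$ by $\alpha_{i_k}$ for all such $i$ and $k$ would give $Q(\Pc_0)<Q(\Pc)$, a contradiction. Thus $\Pc=\Pc_0$, and we have proved that $P(\hat\Pc^{IC}=\Pc_0)\to1$.

\medskip\noindent\textbf{Step 5: asymptotic normality.}
This step is the classical argument of Knight (1998). Fix a vector $u$ and put $v_{it}:=\tilde Z_{it}^\top u/\sqrt{nT}$. Then $\sum_{i,t}\{\rho_\tau(\eps_{it}-v_{it})-\rho_\tau(\eps_{it})\}=u^\top U+D(u)$, where
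\[
U:=\frac1{\sqrt{nT}}\sum_{i,t}(\1\{\eps_{it}\le0\}-\tau)\tilde Z_{it},\qquad
D(u):=\sum_{i,t}\int_0^{v_{it}}(\1\{\eps_{it}\le s\}-\1\{\eps_{it}\le0\})\,ds .
\]
By Lindeberg's theorem, $U$ converges in distribution to $\mathcal N(0,\Sigma_1)$. A Taylor expansion using (A2) gives $\E D(u)\to u^\top\Sigma_2u/2$. The summands of $D(u)$ are independent and lie in $[0,M\|u\|/\sqrt{nT}]$, so $\operatorname{Var}D(u)\le M\|u\|\,\E D(u)/\sqrt{nT}\to0$. Moreover, $u^\top\Sigma_2u\ge f_{\min}c_\lambda\mu\|u\|^2$.

We now use the Basic Corollary of Hjort and Pollard (1993). It states that if random convex functions equal $u^\top U+u^\top\Sigma u/2+o_P(1)$ at each fixed $u$, with $U=O_P(1)$ and $\Sigma$ positive definite, then their minimizers equal $-\Sigma^{-1}U+o_P(1)$. This gives the stated limit for any choice of $\hat\theta^{OR}$. In particular, the oracle intercepts are increasing with probability tending to one. By Steps 1--4, $\hat\theta^{IC}$ is then itself an oracle minimizer with probability tending to one, so it has the same limit. \hfill$\Box$

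\subsection{Proof of Remark~\ref{rem:sharp}}

Take no covariates, $\tau=1/2$, $T$ odd, and two groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ with centers $0$ and $1$. Let the $\eps_{it}$ be i.i.d.\ centered normal variables whose density at zero is $1/2$. Put
\[
G_i:=\sum_t(1/2-\1\{\eps_{it}\le0\}),\qquad W_i:=\sum_{j\ne i}\check\lambda_{ij}.
\]
As a function of $\alpha_i$, the loss in \eqref{eq:opt} is convex with derivative $-G_i$ at $\alpha_{0i}$, and the penalty is $2W_i$-Lipschitz. Hence $\hat\alpha_i-\alpha_{0i}$ has the strict sign of $G_i$ whenever $|G_i|>2W_i$.

First fix $n$ and let $T\to\infty$. The $\check\alpha_i$ are sample medians, so $\sqrt T(\check\alpha_i-\alpha_{0i})=2G_i/\sqrt T+o_P(1)$ by Bahadur (1966). Thus the pairs $(2G_i,W_i)/\sqrt T$ converge jointly in distribution to $(\xi_i,w_i)$, where the $\xi_i$ are independent standard normal variables and
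\[
w_i:=\frac{\omega_n}n\sum_{j\in I_k\setminus\{i\}}(\xi_i-\xi_j)^{-2},\qquad i\in I_k .
\]
Since $W_i=o_P(T)$, each $\hat\alpha_i$ is a sample quantile of level $1/2+o_P(1)$, and so $\hat\alpha_i=\alpha_{0i}+o_P(1)$.

Now let $n\to\infty$, and let $i$ be the index of the largest or smallest $\xi_j$ in one of the groups. Classical extreme value theory gives $\xi_i=\pm(1+o_P(1))\sqrt{2\log n}$, and shows that $\sqrt{2\log n}$ times the gap to the next value in the group has a standard exponential limit (Leadbetter, Lindgren, and Rootz\'en (1983), Chapters 1 and 2). The expected number of $j$ with $|\xi_j|>\sqrt{\log n}$ is at most $\sqrt n$. Separating these terms from the others, we obtain
\[
w_i=\omega_n\,O_P\big(n^{-1/2}\log n+1/\log n\big)=o_P(\sqrt{\log n}).
\]
Therefore $|\xi_i|>4w_i$ for all four extreme indices with probability tending to one. The corresponding estimates lie just below $0$, just above $0$, just below $1$ and just above $1$. This shows that $\lim_{n}\liminf_{T}P(\hat K\ge4)=1$, and it remains to let $T_n\ge n$ grow sufficiently fast. \hfill$\Box$

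\end{document}
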